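# Statewise Penalized Q-learning for Minimax-Optimal Safe Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers offline reinforcement learning (RL) under a statewise safety requirement: whatever has happened so far, the expected future cost must stay within a limit. The main theorem of Constraints Penalized Q-learning (CPQ) aims at a guarantee of this kind. It bounds only the estimated cost, and its reward error has order $H^3\sqrt\delta$, for effective horizon $H$ and squared Bellman error $\delta$. We show that a stationary policy cannot in general be safe and near-optimal at all states. We then give an algorithm, Statewise Penalized Q-learning (SPQ), whose true violation and true reward loss both have the optimal order $H\sqrt\delta$.

In finite problems with coverage coefficient $\kappa$ and safety margin $\zeta$, SPQ uses $\tilde O(\kappa H^5/(\zeta^2\varepsilon^2))$ samples to find a policy that is exactly safe after every history and $\varepsilon$-optimal from every state. Without a margin, $\tilde O(\kappa H^3/\varepsilon^2)$ samples give violation and reward loss at most $\varepsilon$. Both rates are minimax optimal up to logarithms.

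## 1 Introduction

Many control systems can only be trained from logs, because trying an untested policy is expensive or hazardous. Their operators need a policy that stays safe in whichever situation it reaches. A vehicle that is reckless on some roads is not made acceptable by caution on others. How much logged data does such a guarantee require?

The standard model is the constrained Markov decision process (CMDP) of Altman (1999). Its sample complexity theory controls the expected cost from the initial distribution. Xu, Zhan and Zhu (2022) ask for more. Theorem 2 of their paper states that, at every state of the dataset, the CPQ iterates satisfy

$$\lim_k \hat V_c^k\le l,\qquad \lim_k|V_r^*-\hat V_r^k|\le \frac{4\gamma}{(1-\gamma)^3}\,G(\epsilon)\sqrt\delta ,$$

where $G(\epsilon)$ is a coverage factor. Both conclusions concern the critics. Neither bounds the cost that the learned policy actually incurs.

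Obtaining them for true values raises two difficulties. A constraint at one state restricts what may be done at later states, so good policies need memory. The policy is also a discontinuous function of the data, so accurate values do not by themselves imply safety.

SPQ keeps a multiplier as its memory and raises it when a *clipped* cost critic exceeds the limit. The Bellman equation of this critic does not involve the rule for raising the multiplier. As a result, Bellman errors enter the guarantee linearly, and every critic is stable under changes to its own data.

The table compares the results, with $H=1/(1-\gamma)$. It omits logarithms, and also coverage factors in the first two rows.

| Result | Data | Control of the true cost | Bound |
|---|---|---|---|
| Xu et al. (2022) | Bellman error $\delta$ | none | error $H^3\sqrt\delta$ |
| **Theorem 2** | Bellman error $\delta$ | every stopping time, up to the error | error $H\sqrt\delta$ |
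| Vaswani et al. (2022) | simulator | start only, exact | $SAH^5/(\zeta^2\varepsilon^2)$ samples |
| Chen et al. (2022) | offline | start only, exact | $\mathcal NC^*H^6/(\zeta^2\varepsilon^2)$ samples |
| **Theorem 3, part 1** | offline | every history, exact | $\kappa H^5/(\zeta^2\varepsilon^2)$ samples |
| **Theorem 3, part 2** | offline, no margin | every stopping time, up to $\varepsilon$ | $\kappa H^3/\varepsilon^2$ samples |

Here $\kappa=SA$ for uniform data. Under the assumptions of Chen et al., $\kappa$ is at most their coverage factor $\mathcal NC^*$. Theorem 4 shows that both of our sample sizes are needed even with one constrained state. In the worst case, safety after every history therefore costs no more data than safety at the start, up to logarithms.

## 2 Related Work

### 2.1 Safe Reinforcement Learning

For a constraint at the initial distribution, minimax rates are known with a simulator (Vaswani, Yang and Szepesvári 2022), online (Liu, Li and Yang 2025) and in factored models (Lu 2026). Haviv (1996) observed that such constraints are not time-consistent. Lee, Sedwards and Czarnecki (2021) exhibit instability when a constraint is imposed at all states, and Ma et al. (2021) learn state-dependent multipliers.

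Our safety notion is the participation constraint of Zhang, Cheng and Conitzer (2022). They plan in a *known* model and show that memory and randomization are needed. A nondecreasing multiplier as memory comes from the theory of recursive contracts (Marcet and Marimon 2019). Step 1 below is a dual form of these planning recursions, and we do not claim it as new. Our contribution is the extraction of a safe policy from inexact critics, and the optimal offline guarantees that follow.

### 2.2 Offline Reinforcement Learning

Liu et al. (2020) analyze backups that filter out poorly covered actions. Pessimism gives optimal unconstrained rates under partial coverage (Rashidinejad et al. 2021; Li et al. 2024). Offline CMDPs are treated by Le, Voloshin and Yue (2019), Chen, Zhang and Wen (2022), Hong, Li and Tewari (2024), and Ko, Tewari and Hong (2025). These works allow several costs, but constrain them only at the start.

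We borrow five tools:

- nonstationary policies built from value iterates (Scherrer and Lesner 2012);
- an absorbing state for uncertain transitions (Kidambi et al. 2020);
- inverse-count bonuses without variance estimates, used online by Lee and Oh (2025);
- the total variance argument (Azar, Munos and Kappen 2013);
- concentration for stable algorithms (Feldman and Vondrák 2019; Bousquet, Klochkov and Zhivotovskiy 2020).

The last replaces the leave-one-out argument of Agarwal, Kakade and Yang (2020). That argument summarizes a state by one number, whereas a state here carries a whole function of the multiplier.

## 3 Preliminary

### 3.1 Background

A CMDP has states $\mathcal S$, actions $\mathcal A$ (possibly state-dependent), a kernel $P$, a discount $\gamma\in(0,1)$, and a reward and cost $r,c:\mathcal S\times\mathcal A\to[0,1]$. The limit is a known function $l:\mathcal S\to[0,H]\cup\{\infty\}$. A state with a finite limit is *guarded*, and we set $0\cdot\infty=0$. A constant limit gives the setting of the CPQ theorem. The usual CMDP guards only a start state that is never revisited.

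Policies may randomize and use the history. Let $\mathbb E_t$ denote expectation given $s_0,\dots,s_t$ and all earlier actions and random choices. Write $r_t,c_t,l_t$ for the values at time $t$, and $V_r^\pi,V_c^\pi$ for the true discounted values.

**Definition 1 (Statewise safety).** A policy $\pi$ is *statewise safe from $s$* if, when it is started at $s$, almost surely $\mathbb E_t\sum_{j\ge0}\gamma^jc_{t+j}\le l_t$ for all $t$. Its *violation* is

$$D^\pi(s)=\sup_\tau\ \mathbb E\Big[\sum_{t\ge\tau}\gamma^tc_t-\gamma^\tau l_\tau\Big].$$

The supremum is over stopping times that stop only at guarded states. The bracket is zero when $\tau=\infty$.

Thus $D^\pi(s)\ge0$, with equality exactly when $\pi$ is statewise safe from $s$. If $\tau$ is the first time the expected future cost exceeds the limit by $x>0$, then $\mathbb E\gamma^\tau\le D^\pi(s)/x$. Let $V_r^*(s)$ be the supremum of $V_r^\pi(s)$ over policies that are statewise safe from $s$. For an initial distribution $\rho$, expressions such as $D^\pi(\rho)$ denote averages over $s\sim\rho$.

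The dataset consists of $n$ independent tuples $(s,a,r(s,a),c(s,a),s')$, with $(s,a)\sim\mu$ and $s'\sim P_{s,a}$. The distribution $\mu$ is unknown and may come from unsafe policies.

### 3.2 A Naïve Approach

One could look for a stationary policy, as CPQ does. This fails even with exact critics.

Take three states $x,y_1,y_2$. State $x$ has reward $0$ and cost $1$. It returns to itself with probability $\gamma$, and otherwise moves to a uniformly chosen $y_i$. Each $y_i$ is absorbing and has two actions, with $(r,c)=(0,0)$ and $(1,\frac12)$. Every state has the limit $l=(1+\gamma/4)/(1-\gamma^2)\in[H/2,H]$.

A stationary policy that takes the second action at $y_i$ with probability $p_i$ has

$$V_c(x)=\frac{1+\gamma(p_1+p_2)/4}{1-\gamma^2},\qquad V_r(y_i)=p_iH.$$

Safety at $x$ forces $p_1+p_2\le1$, whereas $V_r^*(y_i)=H$. So every stationary policy that is safe at all states loses at least $H/2$ at some state. A guarantee for all states requires a different algorithm.

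## 4 Statewise Penalized Q-learning

Fix an integer $M\ge2$, the grid $\Lambda=\{0,1/M,\dots,1\}$, and a weight $\theta\in\Lambda$. The *levels* are the points $\lambda\in\Lambda$ with $\lambda\le\theta$. SPQ trains three critics $Q,C,Z$, each a function of $(s,a,\lambda)$.

**Step 1.** The reward critic $Q$ has the continuation value

$$U(s,\lambda)=\min_{\lambda\le\lambda'\le\theta}\Big\{\max_aQ(s,a,\lambda')+(\lambda'-\lambda)\,l(s)\Big\},\tag{1}$$

where $\lambda'$ ranges over levels. Its target is $(1-\theta)r-\lambda c+\gamma P_{s,a}U(\cdot,\lambda)$. Let $a(s,\lambda)$ maximize $Q(s,\cdot,\lambda)$, with a fixed rule for ties. We abbreviate $C(s,\lambda)=C(s,a(s,\lambda),\lambda)$, and likewise $Z(s,\lambda)$.

**Step 2.** The cost critic $C$ has the clipped continuation value

$$Y(s,\lambda)=\min\{C(s,\lambda),\,l(s)\}.$$

Its target is $c+\gamma P_{s,a}Y(\cdot,\lambda)$.

**Step 3.** The policy $\pi_\theta$ starts at level $0$. On reaching $s$ at level $\lambda$, it chooses a new level $\lambda'$ as follows and plays $a(s,\lambda')$.

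- (i) If $C(s,\lambda)\le l(s)$, keep the level.
- (ii) Otherwise, let $\lambda^+$ be the smallest level above $\lambda$ with $C(s,\lambda^+)\le l(s)$. Randomize between $\lambda^+$ and $\lambda^-=\lambda^+-1/M$ so that $\mathbb E\,C(s,\lambda')=l(s)$.
- (iii) If no such level exists, take $\lambda'=\theta$.

The third critic evaluates the cost of this policy. Its continuation value is $W(s,\lambda)=\mathbb E\,Z(s,\lambda')$, with $\lambda'$ drawn by the rule above. Its target is $c+\gamma P_{s,a}W(\cdot,\lambda)$. The estimated violation is

$$\hat D_\theta(s)=W(s,0)-Y(s,0).$$

**Choosing the weight.** With a known safety margin, one value of $\theta$ suffices. Otherwise we use the following *selection rule*, for an initial distribution $\rho$ and a tolerance $u>0$. Let $\theta^+$ be the smallest weight with $\hat D_{\theta^+}(\rho)\le2u$, and abstain if there is none. If $\theta^+=0$, return $\pi_0$. If $\theta^+>0$, put $\theta^-=\theta^+-1/M$ and toss one coin at time $0$ between $\pi_{\theta^-}$ and $\pi_{\theta^+}$. Its bias makes the mean of $\hat D_\theta(\rho)$ equal to $2u$.

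**Connections to CPQ.** Both methods compare a cost critic with the limit, and both inflate that critic where data are scarce. When the comparison fails, CPQ discards the future reward. SPQ instead raises the price of cost for the rest of the trajectory.

**Practical Considerations.** With function approximation, the critics are fitted to their targets. With $S$ states and at most $A$ actions per state, we use Algorithm 1. It needs neither $\mu$ nor a coverage bound, and its running time is polynomial in $n,S,A,H,1/\xi$.

> **Algorithm 1: Tabular SPQ**
>
> **Require:** data, limits $l$, accuracy $\xi\in(0,1]$, failure probability $p\in(0,1)$.
>
> 1. Set $M=\max\{2,\lceil H^2/\xi\rceil\}$ and $k=\lceil H\ln(8H^2/\xi)\rceil$. Set $L=\lceil\log_2(16nS^2A(M+1)^2/p)\rceil$ and $\alpha=1000H^2L^2/\xi$.
> 2. Let $N(s,a)$ be one third of the count of $(s,a)$, rounded down. Form empirical kernels $\hat P^1,\hat P^2,\hat P^3$ from three consecutive blocks of $N(s,a)$ samples of each pair.
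> 3. Put $b=\min\{H,\alpha/N\}$ and $q=b/H$. Where $N=0$, take $b=H$ and use $r=c=0$ in the updates.
> 4. For each $\theta$, apply the first update $k$ times from zero, then do the same for the second, then for the third:
>
> $$\begin{aligned}Q&\leftarrow(1-\theta)r-\lambda c-7b+\gamma(1-q)\hat P^1U,\\ C&\leftarrow c+2b+\gamma(1-q)\hat P^2Y,\\ Z&\leftarrow c+5b+\gamma(1-q)\hat P^3W.\end{aligned}$$

## 5 Analysis

We first bound the true performance of SPQ by the Bellman residuals of arbitrary critics. From this we derive the error bound in terms of $\delta$, and then the sample complexity. A lower bound closes the section. Theorems 1 and 2 allow Borel state and action spaces, provided the critics and greedy actions are measurable.

**Notation.** The *residuals* $e,f,h$ are $Q,C,Z$ minus their targets under the true kernel. Their positive and negative parts are written $f^+,f^-$, and so on.

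A *run* is a trajectory together with levels $\lambda_{-1}\le\lambda_0\le\cdots$, where $\lambda_{-1}=0$ unless stated otherwise. In the *own run*, $\pi_\theta$ chooses levels and actions. In the *comparison run* of a policy $\pi$, the actions come from $\pi$, and $\lambda_t$ is the smallest minimizer in (1) for $U(s_t,\lambda_{t-1})$. In both, the increment $\Delta_t=\lambda_t-\lambda_{t-1}$ is positive only at guarded states.

We evaluate $U_t,Y_t,W_t$ at $(s_t,\lambda_{t-1})$, and critics and residuals at $(s_t,a_t,\lambda_t)$. Write $\langle x\rangle=\mathbb E\sum_t\gamma^tx_t$ on the own run, and $\langle x\rangle_\pi$ on the comparison run. The definitions give

$$\text{own run:}\quad U_t\le Q_t+\Delta_tl_t,\qquad Y_t\le\mathbb E_tC_t,\qquad W_t=\mathbb E_tZ_t;\tag{2}$$

$$\text{comparison run:}\quad U_t\ge Q_t+\Delta_tl_t.\tag{3}$$

The middle inequality in (2) is an equality in cases (i) and (ii).

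**Theorem 1.** *Let the critics be bounded, with $C\ge0$. At every start state and for every policy $\pi$,*

$$D^{\pi_\theta}\le\hat D_\theta+\langle f^+-h\rangle,\tag{4}$$

$$(1-\theta)V_r^{\pi_\theta}-\theta\hat D_\theta\ \ge\ (1-\theta)V_r^\pi-\theta D^\pi+\langle e\rangle_\pi-\langle e+f^-+h^+\rangle-\frac{H^2}M.\tag{5}$$

The critics need not be convex or monotone in $\lambda$.

*Proof.* Telescoping $W_t=\mathbb E_t[c_t+h_t+\gamma W_{t+1}]$ gives

$$W_0=V_c^{\pi_\theta}+\langle h\rangle.\tag{6}$$

By (2), the process $\gamma^tY_t+\sum_{j<t}\gamma^j(c_j+f_j)$ is a bounded submartingale. Since $Y_t\le l_t$, optional stopping gives

$$Y_0\le\mathbb E\Big[\sum_{t<\tau}\gamma^tc_t+\gamma^\tau l_\tau\Big]+\langle f^+\rangle$$

for every $\tau$ in Definition 1. Hence $D^{\pi_\theta}\le V_c^{\pi_\theta}-Y_0+\langle f^+\rangle$, and (6) yields (4).

For (5), put $\Phi_t=U_t-(\theta-\lambda_{t-1})Y_t$ on the own run. We claim that

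$$\Phi_t\le\mathbb E_t[Q_t-(\theta-\lambda_t)C_t]+H/M.\tag{7}$$

In case (i), this follows from $U_t\le Q_t$ and $Y_t=C_t$. In the other cases $Y_t=l_t$, so (2) gives $\Phi_t\le Q_t-(\theta-\lambda_t)l_t$. It remains to bound $\mathbb E_t[(\theta-\lambda_t)(C_t-l_t)]$. In case (iii) it is zero. In case (ii) we have $\mathbb E_t[C_t-l_t]=0$, so it equals

$$\mathbb E_t[(\lambda^--\lambda_t)(C_t-l_t)]=\frac{\mathbb P_t(\lambda_t=\lambda^+)}M\,\big(l_t-C(s_t,\lambda^+)\big)\le\frac HM .$$

This proves (7). By the definition of the residuals, the expectation in (7) equals

$$\mathbb E_t\big[(1-\theta)r_t-\theta c_t+e_t-(\theta-\lambda_t)f_t+\gamma\Phi_{t+1}\big].$$

Telescoping from $\Phi_0=U_0-\theta Y_0$ and using (6), we obtain

$$U_0\le(1-\theta)V_r^{\pi_\theta}-\theta\hat D_\theta+\langle e+f^-+h^+\rangle+H^2/M.\tag{8}$$

On the comparison run, telescoping (3) gives

$$U_0\ge(1-\theta)V_r^\pi+\langle e\rangle_\pi-\mathbb E\sum_t\gamma^t(\lambda_tc_t-\Delta_tl_t).$$

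For $x\in[0,\theta)$, let $\tau_x=\inf\{t:\lambda_t>x\}$. On this run $\lambda_t$ is a function of $s_0,\dots,s_t$, so $\tau_x$ is admissible in Definition 1. Moreover,

$$\sum_t\gamma^t(\lambda_tc_t-\Delta_tl_t)=\int_0^\theta\Big(\sum_{t\ge\tau_x}\gamma^tc_t-\gamma^{\tau_x}l_{\tau_x}\Big)dx .$$

The expectation of the right side is at most $\theta D^\pi$. Combining this with (8) proves (5). ∎

The selection rule separates (5) into a reward guarantee and a safety guarantee. It needs no safety margin.

**Lemma 1.** *Let $M\ge1+H/u$, and suppose $D^{\pi_\theta}(\rho)\le\hat D_\theta(\rho)+u$ for all $\theta$. Then any policy $\hat\pi$ returned by the selection rule has $D^{\hat\pi}(\rho)\le3u$. Suppose also that some $v\in[0,H]$ satisfies*

$$(1-\theta)\big(V_r^{\pi_\theta}(\rho)-v\big)-\theta\hat D_\theta(\rho)\ge-u\quad\text{for all }\theta.\tag{9}$$

*Then the rule does not abstain, and $V_r^{\hat\pi}(\rho)\ge v-2u$.*

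*Proof.* Conditioning on the coin shows that the violation of a mixture is at most the mean violation of its components. This gives the first claim.

At $\theta=1$, (9) gives $\hat D_1(\rho)\le u$, so $\theta^+$ exists. If $\theta^+=0$, use (9) at $\theta=0$. Otherwise, take (9) for $\pi_{\theta^+}$ and replace the coefficient $\theta^+$ by $\theta^-$ in both places. Since $\hat D_{\theta^+}(\rho)\ge-u$, the left side falls by at most $(H+u)/M\le u$. Averaging with (9) for $\pi_{\theta^-}$ gives

$$(1-\theta^-)\big(V_r^{\hat\pi}(\rho)-v\big)-2u\theta^-\ge-2u .$$

Rearranging and dividing by $1-\theta^->0$ finishes the proof. ∎

Now consider fitted iteration. For each $\theta$, start from $Q^0=C^0=Z^0=0$. For $j=1,\dots,k$, fit bounded critics $Q^j,C^j,Z^j$, with $C^j\ge0$, to the targets defined by the critics of round $j-1$. At time $t$ the policy uses round $\max\{k-t,0\}$, and $\hat D_\theta$ uses round $k$.

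**Theorem 2.** *Suppose every fitted critic satisfies $\mathbb E_\mu\max_\lambda(\text{critic}-\text{target})^2\le\delta$. Suppose that from $\rho$, under any policy and at any time, the law of $(s_t,a_t)$ has a density with respect to $\mu$ of $L^2(\mu)$ norm at most $G$. Apply the selection rule with*

$$u=4H\big(G\sqrt\delta+\gamma^k\big)+2H^2/M .$$

*For every $\pi$ with $D^\pi(\rho)=0$, the rule returns a policy $\hat\pi$ with*

$$1)\ \ D^{\hat\pi}(\rho)\le3u;\qquad 2)\ \ V_r^\pi(\rho)-V_r^{\hat\pi}(\rho)\le2u .$$

*Proof.* Add the round index to the state, decreasing by one at each step until it reaches $0$. The iterates then form a single triple of critics on the enlarged CMDP. Their residuals are the fitting errors at positive indices, and have absolute value at most $1$ at index $0$.

By Cauchy–Schwarz, on either kind of run each residual has expected discounted absolute sum at most $H(G\sqrt\delta+\gamma^k)$. Also $H/u\le M/2$, so $M\ge1+H/u$. Theorem 1 now gives the hypotheses of Lemma 1 with $v=V_r^\pi(\rho)$. ∎

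To compare with CPQ, suppose every state has data probability at least $g$, and keep only actions of behavior probability at least $\epsilon$. Then $G=(g\epsilon)^{-1/2}$ works for every start state. This coverage factor differs from their $G(\epsilon)$, and our error hypothesis includes a maximum over levels.

The order $GH\sqrt\delta$ is optimal for methods that see only the critics. Let $G^2\ge2$ and $G\sqrt\delta\le\frac12$. Take one state, zero costs, and two actions with rewards $\frac12$ and $\frac12\pm G\sqrt\delta$. Give the second action data probability $G^{-2}$. The exact critics for equal rewards satisfy the hypothesis for both signs, and any policy loses at least $GH\sqrt\delta/2$ for one of them.

For finite CMDPs we can remove the hypothesis on $\delta$, and the requirement that all policies be covered.

**Definition 2 (Coverage).** Let $d_\rho^\pi$ be the normalized discounted occupancy of $\pi$ from $\rho$. With $0/0=0$, put

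$$\kappa^\pi(\rho)=\sum_{s,a}\frac{d^\pi_\rho(s,a)}{\mu(s,a)} .$$

This sum appears in Chen, Zhang and Wen (2022). It is at most $1/\min\mu$. It is also at most $\|d_\rho^\pi/\mu\|_\infty$ times the size of the support of $d_\rho^\pi$.

**Theorem 3.** *There is an absolute constant $K$ such that the following hold for every finite CMDP, every $\varepsilon\in(0,1]$ and every $\kappa\ge1$. In each part, $L$ is the logarithm in Algorithm 1.*

*1) **Exact safety.** Let $\zeta\in(0,H]$. Suppose that for each guarded $s$, some policy $\pi^\circ$ has $V_c^{\pi^\circ}(s)\le l(s)-\zeta$ and $\kappa^{\pi^\circ}(s)\le\kappa$. Run Algorithm 1 with $\xi=\varepsilon\zeta/(192H)$ and limits $l-2\xi$. Return $\hat\pi=\pi_\theta$ for a weight with $\zeta/(8H)\le1-\theta\le\zeta/(4H)$. If*

$$n\ge K\,\frac{\kappa H^5L^2}{\zeta^2\varepsilon^2},$$

*then with probability at least $1-p$, the policy $\hat\pi$ is statewise safe from every state. On the same event, $V_r^{\hat\pi}(s)\ge V_r^\pi(s)-\varepsilon$ for every $s$ and every $\pi$ that is statewise safe from $s$ and has $\kappa^\pi(s)\le\kappa$.*

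*2) **No margin.** Run Algorithm 1 with $\xi=\varepsilon/54$, and use the selection rule with $u=\varepsilon/3$. With probability at least $1-p$, the following hold for all $\rho$. Any returned policy has $D^{\hat\pi}(\rho)\le\varepsilon$, whatever the coverage. If*

$$n\ge K\,\frac{\kappa H^3L^2}{\varepsilon^2}$$

*and $\pi$ is any policy with $D^\pi(\rho)=0$ and $\kappa^\pi(\rho)\le\kappa$, then a policy is returned and $V_r^{\hat\pi}(\rho)\ge V_r^\pi(\rho)-\varepsilon$.*

With $\kappa=1/\min\mu$, part 1 gives both conclusions sought for CPQ, now for true values:

$$V_c^{\hat\pi}(s)\le l(s),\qquad 0\le V_r^*(s)-V_r^{\hat\pi}(s)\le\varepsilon\qquad\text{for all }s.$$

The proof works in the *stopped CMDP*. After each action, this CMDP moves with probability $q(s,a)$ to a new absorbing, unguarded state $\dagger$, and otherwise follows $P$. Rewards, costs, critics and $b$ vanish at $\dagger$. A tilde marks values in this CMDP. From here until the end of the proof, residuals and brackets refer to it.

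**Lemma 2.** *Fix a policy and a start state, and let $B$ be the expected discounted sum of $b$ in the stopped CMDP. Then*

$$B\le H,\qquad 0\le V_r-\tilde V_r\le B,\qquad0\le V_c-\tilde V_c\le B,\qquad D\le\tilde D+B.$$

*A statewise safe policy remains so in the stopped CMDP.*

*Proof.* Couple the two trajectories up to the last time $T$ before $\dagger$ is entered. Then $B=H\,\mathbb E\gamma^T\le H$. The discounted reward or cost after time $T$ is at most $H\gamma^T$, which gives the bounds on values.

Given a stopping time $\tau$, use $\tau$ in the stopped CMDP when $\tau\le T$, and $\infty$ otherwise. Since $l\ge0$, the bracket in Definition 1 falls by at most $H\gamma^T$. This gives $D\le\tilde D+B$. Finally, stopping can only lower the conditional future cost. ∎

**Lemma 3.** *With probability at least $1-p$, the following hold for all weights, start states, start levels and policies $\pi$. There are nonnegative functions $\omega^Q,\omega^C,\omega^Z$ with*

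$$|e+7b|\le b+\omega^Q,\qquad|f-2b|\le b+\omega^C,\qquad|h-5b|\le b+\omega^Z .$$

*Each of $\langle\omega^Q\rangle,\langle\omega^C\rangle,\langle\omega^Z\rangle$ and $\langle\omega^Q\rangle_\pi$ is at most $2\xi$. Moreover, $\langle b\rangle_\pi\le8\alpha H\kappa^\pi/n$.*

The proof is in Appendix A.

*Proof of Theorem 3.* Work on the event of Lemma 3. It gives $e\ge-8b-\omega^Q$ and

$$f^+-h\le-b+\omega^C+\omega^Z,\qquad e+f^-+h^+\le\omega^Q+\omega^C+\omega^Z.$$

The penalties cancel in the last inequality, which is why the learned policy need not be covered. Apply Theorem 1 in the stopped CMDP, and then Lemma 2. For the limits given to the algorithm, we get

$$D^{\pi_\theta}\le\hat D_\theta+4\xi,\tag{10}$$

$$(1-\theta)(V_r^{\pi_\theta}-V_r^\pi)-\theta\hat D_\theta\ge-\theta\tilde D^\pi-9\langle b\rangle_\pi-9\xi.\tag{11}$$

Take $K=8000\cdot192^2$. In both parts, the condition on $n$ then gives $n\ge8\alpha H\kappa/\xi$. Hence $\langle b\rangle_\pi\le\xi$ whenever $\kappa^\pi\le\kappa$.

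For part 2, average (10) and (11) over $\rho$. A policy with $D^\pi(\rho)=0$ has $\tilde D^\pi(\rho)=0$. Also $M\ge H^2/\xi\ge1+H/u$. So Lemma 1 applies with $u=18\xi$ and $v=V_r^\pi(\rho)$. Its first claim uses only (10), which holds for every $n$.

For part 1, put $l'=l-2\xi$. This is nonnegative because $l\ge\zeta$. The required weight exists because $1/M\le\xi\le\zeta/(8H)$, and it satisfies $\theta\ge3/4$.

*Case (iii) never occurs.* Start the own run at a guarded state $s$ and at level $\theta$. The level stays at $\theta$, so $U_t=Q_t$ and $Y_t\le C_t$. Telescoping gives

$$\begin{aligned}C(s,\theta)&\le\langle c+f\rangle\le\langle c\rangle+3\langle b\rangle+2\xi,\\ U(s,\theta)&=\langle(1-\theta)r-\theta c+e\rangle\le(1-\theta)H-\theta\langle c\rangle-6\langle b\rangle+2\xi .\end{aligned}$$

Hence $\theta C(s,\theta)+U(s,\theta)\le\zeta/4+4\xi$. The comparison run of $\pi^\circ$ from the same state and level gives

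$$U(s,\theta)\ge\langle-\theta c+e\rangle_{\pi^\circ}\ge-\theta\,(l(s)-\zeta)-10\xi .$$

Since $\xi\le\zeta/192$, it follows that

$$C(s,\theta)\le l(s)-\zeta+\tfrac43\big(\zeta/4+14\xi\big)\le l'(s).$$

*Safety.* We now have $Y_t=\mathbb E_tC_t$ at every step. From any state $s$ and level $\lambda$,

$$l'(s)\ge Y(s,\lambda)=\langle c+f\rangle\ge\langle c\rangle+\langle b\rangle-2\xi .$$

By Lemma 2, the true future cost from $(s,\lambda)$ is at most $\langle c\rangle+\langle b\rangle\le l(s)$. Under $\hat\pi$, the future depends on the history only through the current state and level. So $\hat\pi$ is statewise safe from every state.

*Reward.* By (10), $\hat D_\theta\ge-4\xi$. A policy that is statewise safe for $l$ has $\tilde D^\pi\le2\xi$ for $l'$. Thus (11) gives $(1-\theta)(V_r^\pi-V_r^{\hat\pi})\le24\xi$. The loss is therefore at most $192H\xi/\zeta=\varepsilon$. ∎

The lower bound adapts the self-loop instances of Azar et al. (2013) and Vaswani et al. (2022) to the coefficient $\kappa$.

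**Theorem 4.** *Let $H\ge45$, $\kappa\ge5$, $\varepsilon\in(0,1]$ and $\zeta\in(0,H/3]$. There are two CMDPs with one guarded state $s_0$, margin $\zeta$, and $\min\mu\ge1/\kappa$, for which the following holds. Suppose that on each of them, with probability at least $3/4$, an algorithm returns a policy with $V_r(s_0)\ge V_r^*(s_0)-\varepsilon$ and $D(s_0)=0$. Then*

$$n\ge\frac{\kappa H^5}{8100\,\zeta^2\varepsilon^2}.$$

*If only $D(s_0)\le\varepsilon$ is required, another such pair forces $n\ge\kappa H^3/(8100\,\varepsilon^2)$.*

*Proof.* Let $\nu=\varepsilon\zeta/H$ in the first case and $\nu=\varepsilon$ in the second. Put $\iota=45\nu/H^2\le1-\gamma$ and $l=l(s_0)=\gamma/(1-\gamma^2)\ge H/3$. State $s_0$ has two actions, both with zero reward and cost.

- *Stop* leads to an absorbing state with reward $0$ and cost $(l-\zeta)/(\gamma H)$ per step. Its total cost is $l-\zeta$.
- *Go* leads to a state $x$ with $r=c=1$. This state returns to itself with probability $\chi$, and otherwise moves to an absorbing state with $(r,c)=(1,0)$.

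The two CMDPs have $\chi=\gamma$ and $\chi=\gamma+\iota$. The data put mass $1/\kappa$ on $x$ and split the rest equally among the other four state–action pairs.

*Go* has reward $\gamma H$ and cost $\gamma/(1-\gamma\chi)$. This cost equals $l$ in the first CMDP. By convexity it is at least $l+\iota l^2\ge l+5\nu$ in the second.

Let $w$ be the probability that the returned policy stops. Success in the first CMDP requires $w\le\varepsilon/(\gamma H)\le2\varepsilon/H$. In the second, $w\le2\varepsilon/H$ implies

$$D(s_0)\ge5\nu(1-w)-w\zeta\ge\tfrac52\nu-2\varepsilon\zeta/H .$$

This is positive in the first case and exceeds $\varepsilon$ in the second. The two data laws therefore have total variation distance at least $1/2$. By Pinsker's inequality and the $\chi^2$ bound on relative entropy,

$$\frac12\le\frac n\kappa\cdot\frac{\iota^2}{\gamma(1-\gamma)}\le\frac{4050\,n\nu^2}{\kappa H^3}.$$

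Substituting $\nu$ gives both bounds. ∎

**Summary.** Theorem 2 replaces a statement about critics by one about the deployed policy, and lowers the horizon factor from $H^3$ to the optimal $H$. Theorem 3 gives guarantees directly from the data under partial coverage, including exact safety after every history. Theorem 4 shows that its dependence on $\kappa,H,\zeta$ and $\varepsilon$ is optimal up to logarithms.

## 6 Conclusions and Future Work

SPQ learns, from offline data, a policy that is safe after every history. It does so at the minimax rate of the problem with a single constraint at the start. The results are theoretical, and the constants have not been optimized. The sample bounds cover finite CMDPs, one cost function and $\varepsilon\le1$.

Several costs would need a new idea, because Step 3 relies on the levels being totally ordered. Another open question is whether $\tilde O(\kappa H^3/\varepsilon^2)$ samples can keep the cost within $l+\varepsilon$ after every history, when every state is feasible but there is no margin. Part 2 of Theorem 3 gives this only in discounted expectation at stopping times.

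## Appendix A: Proof of Lemma 3

We use the following special case of Theorem 4 of Bousquet, Klochkov and Zhivotovskiy (2020).

> Let $y_1,\dots,y_N$ be independent. Let the functions $g_i(y_1,\dots,y_N)$ satisfy $\mathbb E[g_i\mid y_i]=0$ and $\mathbb E[g_i\mid(y_j)_{j\ne i}]=0$. Suppose that changing any one $y_j$ with $j\ne i$ changes $g_i$ by at most $\beta'$. Then, for every $m\ge2$,
>
> $$\Big\|\sum_ig_i\Big\|_{L^m}\le12\sqrt2\,mN\beta'\lceil\log_2N\rceil .$$

**Ranges.** The updates preserve

$$Q,U\in[-8H,H],\qquad C,Y\in[0,3H],\qquad Z,W\in[0,6H].$$

To check this, note that the bounds on each update are linear in $q$, and evaluate them at $q=0$ and $q=1$.

**Stability.** Fix a weight, one of the three critics, a level, and a pair $(s,a)$ with $N=N(s,a)\ge1$. Let $y_1,\dots,y_N$ be the next states in the block of $(s,a)$ that this critic uses. Condition on all other data, including all the state–action pairs. Write $P=P_{s,a}$, and let $\hat P$ be the empirical law of the block.

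The critics computed earlier do not depend on this block. So the map from this critic to its continuation value is fixed, and it is nonexpansive in the supremum norm. Each update is therefore a $\gamma$-contraction. Changing one $y_i$ changes the update of a fixed input by at most $9H/N$. Hence the final continuation value $v:\mathcal S\to\mathbb R$ at the fixed level changes by at most

$$\beta=9H^2/N$$

in the supremum norm.

**Concentration.** Put $\bar v=\mathbb Ev$ and $w=v-\bar v$. Let $w^i=\mathbb E[w\mid(y_j)_{j\ne i}]$ and $g_i=w^i(y_i)-Pw^i$. The function $w^i$ is independent of $y_i$ and has mean zero. So the cited theorem applies with $\beta'=2\beta$.

Since $\|w-w^i\|_\infty\le\beta$, we have $|N(\hat P-P)w-\sum_ig_i|\le2\beta N$. Markov's inequality with $m=L\ge\lceil\log_2N\rceil$ gives, with failure probability at most $\exp(-L)$,

$$|(\hat P-P)w|\le2\beta+93L^2\beta .$$

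McDiarmid's and Bernstein's inequalities give, with total failure probability at most $(2S+2)\exp(-L)$,

$$\|w\|_\infty\le\beta\sqrt{NL/2},\qquad|(\hat P-P)\bar v|\le\sqrt{2L\operatorname{Var}_P(\bar v)/N}+9HL/N .$$

The standard deviations of $v$ and $\bar v$ under $P$ differ by at most $\|w\|_\infty$. Also $L\ge6$. With $\eta=\xi/(450H^2)$, we conclude that

$$\begin{aligned}|(\hat P-P)v|&\le\sqrt{2L\operatorname{Var}_P(v)/N}+94L^2\beta\\&\le\eta\operatorname{Var}_P(v)+\frac{225H^2L}{\xi N}+\frac{846H^2L^2}N\ \le\ \eta\operatorname{Var}_P(v)+\frac\alpha N.\end{aligned}\tag{12}$$

**Residuals.** Let $\sigma^2(s,a,\lambda)$ be the variance of $v$ under the stopped kernel. It is at least $(1-q)\operatorname{Var}_P(v)$.

If $q<1$, then $b=\alpha/N$, and (12) bounds the sampling error of the update by $b+\eta\sigma^2$. If $q=1$, the only possible error comes from replacing $r,c$ by zero, and it is at most $1\le b$. One further update would move the final iterate by at most $8H\gamma^k\le\xi/H$. The three residual bounds thus hold with

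$$\omega=\eta\sigma^2+\xi/H,$$

where $\sigma^2$ is taken for the critic in question.

**Total variance.** Let $(X_t,F_t)$ be $(U_t,Q_t)$, $(Y_t,C_t)$ or $(W_t,Z_t)$ on the own run, or $(U_t,Q_t)$ on a comparison run. Put $\Sigma=\mathbb E\sum_t\gamma^t\sigma_t^2$, which is finite. The ranges and the residual bounds give

$$\big|\mathbb E_t[F_t-X_{t+1}]\big|\le\mathbb E_t\big[1+8+8b_t+\omega_t\big]\le\mathbb E_t\big[10+8b_t+\eta\sigma_t^2\big].$$

On the own run, (2) gives $X_t\le\mathbb E_t[F_t+H\Delta_t]$. On a comparison run, (3) gives $X_t\ge\mathbb E_tF_t$. Shift $X_t$ in the first case, and $-X_t$ in the second, to a process $X'_t\in[0,9H]$. In both cases,

$$X_t'\le\mathbb E_t[X'_{t+1}+m_t],\qquad m_t=10+8b_t+\eta\sigma_t^2+H\Delta_t\ge0 .$$

By the law of total variance,

$$\mathbb E_t\sigma_t^2\le\mathbb E_t(X'_{t+1})^2-(\mathbb E_tX'_{t+1})^2\le\mathbb E_t(X'_{t+1})^2-(X'_t)^2+18H\,\mathbb E_tm_t .$$

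Multiply by $\gamma^t$, take expectations and sum. The squares contribute at most

$$(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E(X_t')^2\le81H^2.$$

Levels never decrease, so $\sum_t\Delta_t\le1$. Together with Lemma 2, this gives $\mathbb E\sum_t\gamma^tm_t\le19H+\eta\Sigma$. Therefore

$$\Sigma\le423H^2+18H\eta\Sigma\le423H^2+\Sigma/25 .$$

So $\Sigma\le450H^2$, and the expected discounted sum of $\omega$ is at most $\eta\Sigma+\xi\le2\xi$. This step uses no further random event, so it holds for all starts and all policies at once.

**Counts.** Suppose $n\mu(s,a)\ge8L$. By the Chernoff bound, the count of $(s,a)$ is at least $n\mu(s,a)/2$, except with probability $\exp(-L)$. Then $N(s,a)\ge n\mu(s,a)/8$, and so

$$b(s,a)\le\frac{8\alpha}{n\mu(s,a)} .$$

If $n\mu(s,a)<8L$, the same inequality holds because $b\le H\le\alpha/L$. Stopping only lowers the occupancy of each original pair. Hence $\langle b\rangle_\pi\le8\alpha H\kappa^\pi/n$.

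**Union bound.** The total failure probability is at most

$$\big[3SA(M+1)^2(2S+3)+SA\big]\exp(-L)\le16S^2A(M+1)^2\exp(-L)\le p .\qquad∎$$
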